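# A Summation Proof of Convergence for Frontal Slice Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frontal slice descent, introduced by Luo and Ma, solves a t-product system $\mathcal A*\mathcal X=\mathcal B$ while reading one frontal slice of $\mathcal A$ per iteration. Their main theorem states that the cyclic method converges when $\kappa+\alpha\mu(n-1)<1$. We prove it by adding up the errors: every partial sum is at most a constant plus a fixed fraction of itself. No comparison sequence, trial rate or induction on the errors is needed, and the resulting bound on the total error is optimal. The same summation gives a linear rate and covers the block method and random sampling with replacement, a case Luo and Ma left open.

**Key words:** tensor linear systems, t-product, frontal slice descent, delayed iterations.

## 1. Introduction

Images, videos and other multi-way data are naturally stored as tensors. The t-product of Kilmer and Martin [6] expresses linear problems on such data, deblurring for example, as systems

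$$\mathcal A*\mathcal X=\mathcal B, \tag{1.1}$$

with $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$, $\mathcal X\in\mathbb R^{n_2\times n_3\times n}$ and $\mathcal B\in\mathbb R^{n_1\times n_3\times n}$. When $\mathcal A$ is large, a solver should read only a small part of it at each step.

The Frontal Slice Descent (FSD) method of Luo and Ma [8] reads one frontal slice. Its residual is therefore partly out of date, and each error depends on the preceding $n$ errors. Their main result [8, Theorem 6] is that cyclic FSD still converges if distinct slices are weakly correlated. Most of their argument is spent following these delays from step to step. In the sum of all the errors, however, a delay only shifts the index of summation.

This paper contributes the following.

1. A short, self-contained proof of that theorem under its original hypothesis (Theorem 1).
2. A bound on the total error, produced by the proof, which is attained for every admissible choice of the parameters (Proposition 5).
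3. Extensions by the same argument to a linear rate, to blocks, and to sampling with replacement (Corollaries 2 and 3, Theorem 4).

**Organization.** Section 2 recalls the t-product and compares our argument with earlier ones. Section 3 describes the algorithms, and Section 4 states the guarantees. Section 5 gives an extremal example, and Section 6 concludes. The whole proof of the main theorem is Appendix A. The other appendices treat the extensions.

## 2. Background

**Notation.** We write $A_i$ for the $i$-th frontal slice of $\mathcal A$. The padded slice $\tilde{\mathcal A}_i$ is obtained from $\mathcal A$ by setting all other frontal slices to zero, so $\mathcal A=\sum_{i=1}^n\tilde{\mathcal A}_i$. Throughout, (1.1) is consistent and $\mathcal X_*$ is a solution. For iterates $\mathcal X(t)$, put

$$\mathcal D(t)=\mathcal X(t)-\mathcal X_*,\qquad \mathcal E(t)=\|\mathcal D(t)\|_F .$$

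In [8], $\mathcal E(t)$ denotes both this norm and its square, which makes no difference to convergence. Our citations of [5, 7, 8], and our comments on them, refer to the arXiv versions.

### 2.1. The Tensor t-product

**Definition 2.1** (t-product, [6]). Let $\operatorname{unfold}(\mathcal X)$ stack the frontal slices of $\mathcal X$ vertically. Let $\operatorname{bcirc}(\mathcal A)$ be the $n\times n$ block matrix whose $(k,l)$ block is $A_{((k-l)\bmod n)+1}$. The t-product is given by

$$\operatorname{unfold}(\mathcal A*\mathcal X)=\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal X).$$

The identity and the transpose are determined by $\operatorname{bcirc}(\mathcal I)=I$ and $\operatorname{bcirc}(\mathcal A^T)=\operatorname{bcirc}(\mathcal A)^T$.

**Definition 2.2** (Norms). The norm $\|\mathcal X\|_F$ is the Euclidean norm of the entries of $\mathcal X$, and $\|\mathcal A\|_{op}=\|\operatorname{bcirc}(\mathcal A)\|_2$.

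The map $\operatorname{bcirc}$ turns t-products into matrix products. The convergence proofs use only that $*$ is bilinear and associative, and that $\|\mathcal A*\mathcal X\|_F\le\|\mathcal A\|_{op}\|\mathcal X\|_F$.

### 2.2. Related Works

Row slices are used to solve (1.1) in [9], and general sketches in [10]. The only convergence analysis of FSD that we know is [8, Appendix C], which has three lemmas. The first is a one-step error estimate. The second bounds $\mathcal E(t)$ by $\epsilon_t\mathcal E(0)$, where $\epsilon_t$ is defined through a recursive double sum. The third shows that $\epsilon_t$ decreases. The last two are proved by strong induction. Convergence is then inferred from the decrease of $\epsilon_t$, although a further argument is needed to see that its limit is zero.

We keep the one-step estimate, which is due to Luo and Ma and is rederived below as (A.2). One summation replaces the other two lemmas and the missing step.

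The shortest alternative we know comes from the theory of asynchronous iterations [1, 2]. One bounds the delayed terms in (A.2) by a maximum over a moving window, and then uses a lemma of Feyzmahdavian, Aytekin and Johansson [4, Lemma 3], restated in [5, Lemma 3.1]. This gives $\mathcal E(t)\le q^{t/n}\mathcal E(0)$, with $q$ as in Theorem 1. That route is already much shorter than the one in [8]. Written out, it still needs the window maximum, a trial rate, and a strong induction verifying the rate. Our proof omits these three steps.

Summing an inequality and absorbing a term is a classical device. It underlies the small-gain theorem [3], and summed bounds for delayed recursions appear in [5, Lemma 3.5]. What we add is its direct use for FSD and the optimal bounds that follow. The count in Appendix C is related to the observation of Koloskova, Stich and Jaggi [7, Remark 5] that the average delay of an asynchronous method is controlled by the number of workers. None of these results is invoked in our proofs.

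## 3. The Frontal Slice Descent Algorithm

### 3.1. Using Frontal Slices

Fix a learning rate $\alpha>0$, and let $i(t)=(t\bmod n)+1$ for $t\in\mathbb Z$. Cyclic FSD starts from $\mathcal R(0)=\mathcal B$ and $\mathcal X(t)=0$ for $t\le0$. For $t\ge0$ it computes

$$\mathcal R(t+1)=\mathcal R(t)-\tilde{\mathcal A}_{i(t)}*\mathcal X(t)+\tilde{\mathcal A}_{i(t)}*\mathcal X(t-n), \tag{3.1}$$

$$\mathcal X(t+1)=\mathcal X(t)+\alpha\,\tilde{\mathcal A}_{i(t)}^T*\mathcal R(t+1). \tag{3.2}$$

Thus each visit to a slice replaces the contribution that the slice made to the residual on its previous visit.

**Remark 1.** The pseudocode [8, Algorithm 3.2] prints $\mathcal X(t-n+1)$ in the last term of (3.1). This is an index misprint: the residual actually analyzed in [8, Appendix C] is (A.1) below, which is the one generated by (3.1). With the printed index the theorem would fail. For instance, the scalar system $n=1$, $\mathcal A=\mathcal B=1$ with $\alpha=1/2$ would give $\mathcal X(t)=t/2$.

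### 3.2. Variations of Frontal Slice Descent

Both variations are from [8].

**Block FSD.** Let $s$ divide $n$, and put $m=n/s$. The method cycles through the $m$ blocks $\tilde{\mathcal A}^s_i=\sum_{k=(i-1)s+1}^{is}\tilde{\mathcal A}_k$. It uses (3.1)–(3.2) with these blocks in place of the slices and $m$ in place of $n$.

**Random FSD.** The indices $i(0),i(1),\dots$ are independent, with $\Pr(i(t)=j)=p_j>0$ for each $j$. Let $k_j(t)$ be the last step before $t$ at which $j$ was drawn, or $-1$ if there is none. In (3.1), $\mathcal X(t-n)$ is replaced by $\mathcal X(k_{i(t)}(t))$.

## 4. Convergence Analysis

Theorem 1 is [8, Theorem 6], with the bound (4.1) added to its conclusion.

**Theorem 1** (Convergence of cyclic FSD). *Let $\mathcal A*\mathcal X_*=\mathcal B$, and set*

$$\kappa=\max_i\|\mathcal I-\alpha\tilde{\mathcal A}_i^T*\tilde{\mathcal A}_i\|_{op},\qquad \mu=\max_{i\ne j}\|\tilde{\mathcal A}_i^T*\tilde{\mathcal A}_j\|_{op},$$

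*with $\mu=0$ if $n=1$. If $q:=\kappa+\alpha\mu(n-1)<1$, then cyclic FSD satisfies*

$$\sum_{t=0}^\infty\mathcal E(t)\le\frac{1+\alpha\mu\binom n2}{1-q}\,\mathcal E(0). \tag{4.1}$$

*In particular, $\mathcal E(t)\to0$ as $t\to\infty$.*

*Proof.* See Appendix A. ∎

Uniqueness of the solution is assumed in [8]. Here it is a consequence, because the iterates do not depend on the choice of $\mathcal X_*$.

The first corollary gives an explicit bound for each individual error. The second recovers [8, Corollary 7].

**Corollary 2** (Linear rate). *In the setting of Theorem 1, let $q(w)=\kappa w+\alpha\mu\sum_{j=2}^n w^j$. There is a $w>1$ with $q(w)<1$, and for every such $w$,*

$$\mathcal E(t)\le\frac{n}{1-q(w)}\,w^{-t}\,\mathcal E(0)\qquad(t\ge0).$$

**Corollary 3** (Block FSD). *Define $\kappa(s)$ and $\mu(s)$ as in Theorem 1, using the blocks $\tilde{\mathcal A}_i^s$. If $\kappa(s)+\alpha\mu(s)(n/s-1)<1$, then block FSD satisfies $\mathcal E(t)\to0$.*

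*Proofs.* See Appendix B. ∎

Sampling with replacement is left open at the end of [8, Section 4]. The delays are then unbounded, but the same condition on $\alpha$ suffices.

**Theorem 4** (Convergence of random FSD). *Let $\kappa$, $\mu$ and $q<1$ be as in Theorem 1. Then random FSD satisfies*

$$\mathbb E\sum_{t=0}^\infty\mathcal E(t)\le\frac{1+\alpha\mu\sum_{j=1}^n(p_j^{-1}-1)}{1-q}\,\mathcal E(0). \tag{4.2}$$

*In particular, $\mathcal E(t)\to0$ almost surely and in mean.*

*Proof.* See Appendix C. ∎

The almost sure convergence alone could also be deduced from (C.1) and the unbounded-delay lemma [5, Lemma 3.2].

## 5. A Synthetic Example

The following systems show that (4.1) cannot be improved in terms of $n$, $\alpha$, $\kappa$ and $\mu$.

**Proposition 5.** *Let $n\ge2$, $\alpha>0$ and $\kappa,\mu\ge0$ satisfy $q=\kappa+\alpha\mu(n-1)<1$. There is a system with these parameters and with $\mathcal E(0)>0$ for which (4.1) is an equality.*

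*Proof.* Let $G$ be the $n\times n$ matrix with diagonal entries $(1-\kappa)/\alpha$ and all other entries $-\mu$. Its eigenvalues $(1-q)/\alpha$ and $(1-\kappa)/\alpha+\mu$ are positive. Hence $G$ is the Gram matrix of some vectors $a_1,\dots,a_n\in\mathbb R^n$. Take them as the frontal slices of $\mathcal A\in\mathbb R^{n\times1\times n}$.

With $C$ the cyclic down-shift matrix, we have $\operatorname{bcirc}(\tilde{\mathcal A}_i)=C^{i-1}\otimes a_i$, and so

$$\operatorname{bcirc}(\tilde{\mathcal A}_i^T*\tilde{\mathcal A}_j)=G_{ij}\,C^{j-i}.$$

Thus $\mathcal A$ has the prescribed $\kappa$ and $\mu$.

Let $\mathcal X_*\in\mathbb R^{1\times1\times n}$ have all entries equal to $1$, and put $\mathcal B=\mathcal A*\mathcal X_*$. Since $C$ fixes the all-ones vector, (3.2) and (A.1) give $\mathcal D(t)=-d(t)\mathcal X_*$, where $d(t)=1$ for $t\le0$ and

$$d(t+1)=\kappa\,d(t)+\alpha\mu\sum_{j=1}^{n-1}d(t-j).$$

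All $d(t)$ are nonnegative, so $\mathcal E(t)=d(t)\mathcal E(0)$. The sum $\sigma=\sum_{t\ge0}d(t)$ is finite by Theorem 1. Summing the recursion gives $\sigma-1=q\sigma+\alpha\mu\binom n2$, which is equality in (4.1). ∎

**Remark 2.** The coefficients $\epsilon_t$ of [8, Appendix C] have the same recursion and initial values as $d(t)$, so they do tend to zero. Also, the hypothesis $q<1$ cannot be relaxed to $q\le1$. Taking $G=(2/\alpha)I$ gives a uniquely solvable system with $\kappa=1$, $\mu=0$ and $\mathcal D(t+1)=-\mathcal D(t)$.

## 6. Conclusion and Future Works

Each error enters the bounds for later errors once with weight $\kappa$ and $n-1$ times with weight $\alpha\mu$, apart from a start-up contribution. The condition of Luo and Ma says that these weights total less than one, and so the errors have a finite sum. Under random sampling the same count holds in expectation.

The experiments in [8] show convergence on many systems that violate the condition. An explanation would have to use cancellation among the delayed terms, which the triangle inequality discards. Inconsistent systems are not treated here.

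## Appendix A. Proof of Theorem 1

Write $\mathcal P_t=\tilde{\mathcal A}_{i(t)}$. Then $\mathcal P_{t-n}=\mathcal P_t$, and any $n$ consecutive $\mathcal P_t$ run through the $n$ padded slices, whose sum is $\mathcal A$. So the updates (3.1) telescope to

$$\mathcal R(t+1)=\mathcal B-\sum_{j=0}^{n-1}\mathcal P_{t-j}*\mathcal X(t-j)=-\sum_{j=0}^{n-1}\mathcal P_{t-j}*\mathcal D(t-j). \tag{A.1}$$

Substituting this into (3.2) gives, for $t\ge0$,

$$\begin{aligned}\mathcal E(t+1)&=\Big\|(\mathcal I-\alpha\mathcal P_t^T*\mathcal P_t)*\mathcal D(t)-\alpha\sum_{j=1}^{n-1}\mathcal P_t^T*\mathcal P_{t-j}*\mathcal D(t-j)\Big\|_F\\ &\le\kappa\,\mathcal E(t)+\alpha\mu\sum_{j=1}^{n-1}\mathcal E(t-j).\end{aligned} \tag{A.2}$$

Fix $T\ge1$, let $S=\sum_{t=0}^T\mathcal E(t)$, and sum (A.2) over $0\le t<T$. A delay of $j$ brings in at most $j$ terms of negative index, each equal to $\mathcal E(0)$. Hence

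$$S-\mathcal E(0)\le\kappa S+\alpha\mu\sum_{j=1}^{n-1}\big(S+j\,\mathcal E(0)\big)=qS+\alpha\mu\binom n2\mathcal E(0).$$

Since $q<1$, solving for $S$ and letting $T\to\infty$ gives (4.1). The terms of a convergent series tend to zero. ∎

## Appendix B. Proofs of Corollaries 2 and 3

*Corollary 2.* Since $q(1)=q<1$, a suitable $w>1$ exists by continuity. Let $S=\sum_{t=0}^Tw^t\mathcal E(t)$. For $0\le j\le n-1$,

$$\sum_{t=0}^{T-1}w^{t+1}\mathcal E(t-j)\le w^{j+1}\big(S+(n-1)\mathcal E(0)\big).$$

Multiplying (A.2) by $w^{t+1}$ and summing therefore gives

$$S-\mathcal E(0)\le q(w)\big(S+(n-1)\mathcal E(0)\big)\le q(w)S+(n-1)\mathcal E(0).$$

Thus $w^T\mathcal E(T)\le S\le n\,\mathcal E(0)/(1-q(w))$ for every $T\ge0$. ∎

*Corollary 3.* Appendix A uses no property of the padded slices except that they sum to $\mathcal A$ and obey the bounds defining $\kappa$ and $\mu$. It therefore applies to the blocks, with $n,\kappa,\mu$ replaced by $n/s,\kappa(s),\mu(s)$. ∎

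## Appendix C. Proof of Theorem 4

The updates belonging to each slice telescope, so $\mathcal R(t+1)=-\sum_{j=1}^n\tilde{\mathcal A}_j*\mathcal D(k_j(t+1))$. Here $k_j(t+1)$ equals $t$ for $j=i(t)$, and equals $k_j(t)$ otherwise. As in (A.2), we obtain

$$\mathcal E(t+1)\le\kappa\,\mathcal E(t)+\alpha\mu\sum_{j\ne i(t)}\mathcal E(k_j(t)). \tag{C.1}$$

For $u\ge-1$, let $N_u$ count the pairs $(t,j)$ with $t\ge0$, $j\ne i(t)$ and $k_j(t)=u$. Summing (C.1) over $0\le t<T$ gives

$$\sum_{t=1}^T\mathcal E(t)\le\sum_{u=0}^T(\kappa+\alpha\mu N_u)\,\mathcal E(u)+\alpha\mu N_{-1}\,\mathcal E(0). \tag{C.2}$$

The number of steps before the first draw of $j$ has mean $p_j^{-1}-1$. Hence $\mathbb EN_{-1}=\sum_j(p_j^{-1}-1)$.

For $u\ge0$, $N_u$ is the number of steps strictly between $u$ and the next draw of $i(u)$. Hence

$$\mathbb EN_u=\sum_{j=1}^np_j(p_j^{-1}-1)=n-1.$$

Moreover, $N_u$ depends only on $i(u),i(u+1),\dots$, while $\mathcal E(u)$ depends only on $i(0),\dots,i(u-1)$. The two are therefore independent.

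Let $S=\mathbb E\sum_{t=0}^T\mathcal E(t)$. This is finite because the sum takes finitely many values. Taking expectations in (C.2) yields

$$S-\mathcal E(0)\le qS+\alpha\mu\sum_{j=1}^n(p_j^{-1}-1)\,\mathcal E(0).$$

Solving for $S$ and using monotone convergence gives (4.2). Thus $\sum_t\mathbb E\,\mathcal E(t)$ is finite and $\sum_t\mathcal E(t)$ is almost surely finite, which gives both limits. ∎
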